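\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Bh}{\mathfrak B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{System Identification with Time-Stamped Data Records:\\ which archives suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which patterns of logged and lost samples allow noise-free linear systems with $m$ inputs, $p$ outputs and known order $n$ to be identified from one time-stamped trajectory. The rank test of Holcomb and Bitmead needs contiguous records longer than the system lag. Here the pattern is arbitrary, and an integer recursion marks some of its sample times as checkpoints. A pattern identifies every minimal system of order $n$, from every initial state and for almost every input, if and only if each output has more than $m(n+1)+n$ checkpoints or at least that many complete windows of length $n+1$. For almost every system, initial state and input, $m(\lceil n/p\rceil+1)+n+1$ checkpoints of the outputs taken jointly suffice. Both conditions can hold when every record is much shorter than the lag.
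\end{abstract}

\section{Introduction}

An operational archive usually consists of many records separated by outages. Holcomb and Bitmead \cite{HB} showed that subspace identification can pool such records. Their main theorem recovers a minimal system from complete windows of a length $\ell$ greater than the system lag, provided that two data matrices have the right ranks. Shorter records are discarded, and every record is given its own unknown initial state. Archives carry time stamps, however, and a short outage hides too few inputs to make the next state arbitrary. We use this fact to remove the restriction on record length, and we find exactly how much must be logged.

The theory based on complete windows has been sharpened since \cite{HB}. Van Waarde et al.\ \cite{vW} extend the fundamental lemma of \cite{WRMD} to several records. Markovsky and D\"orfler \cite{MD} give a necessary and sufficient rank condition for several records and known complexity. Camlibel and Rapisarda \cite{CR} give one for a single record and bounded complexity, and this leads to the shortest experiment \cite{CvWR}. All of these conditions concern complete windows longer than the lag.

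Closest to our problem is the work of Markovsky \cite{Mar} and of Alsalti et al.\ \cite{AMLM}, who compute annihilators from submatrices of a Hankel matrix with missing entries. Their methods need no complete window, and \cite{AMLM} gives input conditions that guarantee success for periodically missing outputs. Wallin and Isaksson \cite{WI} show that missing data can produce multiple optima in ARX estimation. Gong \cite{Gong} treats autonomous systems with partly measured states, obtaining local identifiability from a Jacobian certificate and global identifiability when a basis of trajectories is fully measured. We know of no earlier necessary and sufficient condition on an arbitrary finite pattern of lost inputs and outputs.

We prove two theorems, both for exact data, known order and almost every input. Theorem~\ref{th:all} is such a condition: it characterizes the patterns that identify all minimal systems of order $n$. Theorem~\ref{th:gen} gives a smaller sufficient count for almost all multi-output systems, together with a converse that is tight to within one checkpoint in certain cases. These are uniqueness theorems. We give a linear algorithm only for patterns whose holes repeat.

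Several tools are borrowed. Our recursion resembles the information debt used in erasure decoding of a known convolutional code \cite{Martinian}; see also \cite{TRS}. The passage from local to global uniqueness adapts Connelly's argument for generic global rigidity \cite{Connelly}, which has also been applied to matrix completion \cite{SC}. Dimension counts over competing models are familiar from Sontag \cite{Sontag}, and Lemma~\ref{lem:fold} uses incidence varieties of the kind studied by Eisenbud \cite{Eisenbud}.

Section~\ref{sec:win} recalls the theorem of \cite{HB} and Section~\ref{sec:stamp} defines checkpoints. The results appear in Section~\ref{sec:main} with two examples and are proved in Section~\ref{sec:theory}. Section~\ref{sec:per} applies them to periodic outages.

\section{Identification from complete windows}\label{sec:win}

\subsection{System}
A system of order $n$ is a real quadruple $\theta=(A,B,C,D)$ with equations
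\begin{equation}\label{eq:ss}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad t=1,\dots,T,
\end{equation}
where $u_t\in\R^m$, $y_t\in\R^p$, $x_t\in\R^n$ and $m,p,n\ge1$. We write $w_t=\operatorname{col}(u_t,y_t)$ and $u=(u_1,\dots,u_T)$.

\begin{assumption}\label{ass}
The true system is minimal, $n$ is known, and logged values and their time stamps are exact.
\end{assumption}

The lag of a minimal system is its observability index. It can be as large as $n$, and for almost every system it equals $L=\lceil n/p\rceil$. ``Almost every'' always refers to Lebesgue measure.

\subsection{Rank test}
A \emph{complete window} is a run of consecutive times at which every channel is logged. Let the columns of $\mathbb U_\ell$ and $\mathbb Y_\ell$ hold the inputs and outputs of complete, possibly overlapping, windows of length $\ell$. Theorem~1 of \cite{HB} states that, if $\ell$ exceeds the lag and
\begin{equation}\label{eq:HB}
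\rank\begin{bmatrix}\mathbb U_\ell\\ \mathbb Y_\ell\end{bmatrix}=m\ell+n,\qquad \rank\mathbb U_\ell=m\ell,
\end{equation}
then a subspace algorithm returns the system and the initial states of the windows. Put
\[
N=m(n+1)+n,\qquad N_L=m(L+1)+n .
\]
To cover every system of order $n$, the test needs $N$ complete windows of length $n+1$. To cover almost every system, it needs $N_L$ complete windows of length $L+1$.

\section{Time-stamped data records}\label{sec:stamp}

A \emph{pattern} $\Omega$ is any fixed set of pairs (time, channel) with times in $\{1,\dots,T\}$. The entries of $w$ in $\Omega$ are \emph{logged} and the others are \emph{lost}. The \emph{archive} is the vector $w|_\Omega\in\R^\Omega$. A system \emph{fits} an archive if one of its trajectories agrees with it on $\Omega$. The archive \emph{identifies} $\theta$ if every system of order $n$ that fits it is similar to $\theta$. Competitors need not be minimal, so models of lower order are excluded as well.

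The pattern is summarized in three steps, none of which looks at signal values.

\medskip\noindent\textbf{Step T.i:} Let $\mu_t$ be the number of inputs lost at time $t$, and let $p_t$ be the number of outputs logged at time $t$.

\medskip\noindent\textbf{Step T.ii:} With $s_+=\max(s,0)$, compute
\begin{equation}\label{eq:rec}
d_1=n,\qquad d_{t+1}=\min\{n,\,(d_t+\mu_t-p_t)_+\},\qquad e_t=(p_t-d_t-\mu_t)_+ .
\end{equation}

\noindent\textbf{Step T.iii:} Call $t$ a \emph{checkpoint} if $e_t=p$, that is, if $d_t=0$ and every channel is logged at $t$. Let $c(\Omega)$ be the number of checkpoints, and let $e(\Omega)=\sum_te_t$.

\medskip
Lemma~\ref{lem:rank} will show that, for almost every known system, $d_t$ counts the state directions left undetermined by the earlier logged entries. Each lost input adds one and each logged output removes one. The $e_t$ outputs left over can test the model.

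Let $\Omega_i$ be the single-output pattern obtained by keeping only the inputs and output $i$. Its checkpoints are computed with $p=1$, and $j(\Omega_i)$ denotes its number of complete windows of length $n+1$. Each such window ends at a checkpoint, so $c(\Omega_i)\ge j(\Omega_i)$. Likewise, each complete window of length $L+1$ in $\Omega$ ends at a checkpoint of $\Omega$.

\section{Identifiability from time-stamped data records}\label{sec:main}

The first theorem says that checkpoints can replace complete windows, and that exactly one extra is needed when they do.

\begin{theorem}\label{th:all}
Under Assumption~\ref{ass}, the following are equivalent for any $m,p,n$ and any pattern $\Omega$.
\begin{enumerate}
\item[(i)] For every minimal system $\theta$ of order $n$ and every $x_1$, almost every input $u$ produces an archive that identifies $\theta$.
\item[(ii)] For every output $i$,
\begin{equation}\label{eq:star}
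c(\Omega_i)\ge N+1\qquad\text{or}\qquad j(\Omega_i)\ge N .
\end{equation}
\end{enumerate}
If $p=1$, they are also equivalent to
\begin{enumerate}
\item[(iii)] For almost every $(\theta,x_1,u)$, the archive identifies $\theta$.
\end{enumerate}
\end{theorem}

If a null set of systems and initial states may be ignored, the outputs can be used jointly.

\begin{theorem}\label{th:gen}
Fix any pattern $\Omega$. The following hold for almost every $(\theta,x_1,u)$.
\begin{enumerate}
\item[(a)] If $c(\Omega)\ge N_L+1$, the archive identifies $\theta$. Once a state basis is chosen, it also determines $x_t$ whenever $d_t=0$.
\item[(b)] If $c(\Omega)\ge N_L$, the systems of order $n$ that fit the archive have only finitely many transfer functions.
\item[(c)] If $e(\Omega)<n(m+p)+mp$, uncountably many pairwise non-similar minimal systems of order $n$ fit the archive.
\end{enumerate}
\end{theorem}

Since $A$ is almost always invertible, (a) yields the initial state of every fully logged record that contains a checkpoint. Suppose that samples are logged or lost whole and that $p$ divides both $m$ and $n$. Then every $d_t$ is a multiple of $p$, so $e(\Omega)=p\,c(\Omega)$, while $n(m+p)+mp=pN_L$. The hypothesis of (c) becomes $c(\Omega)<N_L$, and the three parts cover all such patterns. The turbine model of \cite{HB}, with $m=p=2$ and $n=4$, has dimensions of this kind.

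\subsection{Noise-free computational examples}

The second-order example of \cite{HB} has transfer function
\[
\frac{z^2+0.3z-0.78}{z^2-1.7z+0.72},
\]
with lag 2 and $N=5$. Suppose that every third sample is lost. All records then have length two, and \eqref{eq:HB} cannot be applied. Multiplying numerator and denominator by $z^2+0.75z+0.555$ gives
\begin{multline*}
y_{t+4}-0.95\,y_{t+3}-0.4035\,y_{t+1}+0.3996\,y_t\\
=u_{t+4}+1.05\,u_{t+3}-0.4185\,u_{t+1}-0.4329\,u_t ,
\end{multline*}
a law that skips the lost sample. Recursion \eqref{eq:rec} gives $d_t=2,1,0,1,0,0,1,0,0,\dots$, with checkpoints at $t=5,8,11,\dots$. Seven records contain six checkpoints, so they identify this system from any initial state and for almost every input. Six records do not suffice for all second-order systems, by Theorem~\ref{th:all}.

The extra checkpoint is already needed for $y_t=\alpha y_{t-1}+\beta_0u_t+\beta_1u_{t-1}$. Take $T=5$ and lose only $y_4$, so that $c=N=3$ and $j=2$. The archive
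\[
u=(0,1,0,0,0),\qquad y=(1,2,4,\ast,1)
\]
is fitted by the two minimal systems $(\alpha,\beta_0,\beta_1)=(\tfrac12,\tfrac32,3)$ and $(-\tfrac12,\tfrac52,5)$.

\section{Theory}\label{sec:theory}

The proofs use the following objects.
\begin{description}
\item[Behavior $\Bh_\theta$:] the space of trajectories $w$ of \eqref{eq:ss}. Its projection on $\R^\Omega$ is $\Bh_\theta|_\Omega$.
\item[Archive map $\Phi$:] the polynomial map $\zeta=(\theta,x_1,u)\mapsto w|_\Omega$. It is linear in $(x_1,u)$, so $\Bh_\theta|_\Omega\subseteq\im d\Phi(\zeta)$.
\item[Uncertainty space $\cX_t$:] for fixed $\theta$, let $\Lambda_t$ map $(x_1,u)$ to the entries logged before time $t$. Then $\cX_t$ is the set of states $x_t$ produced by $\ker\Lambda_t$.
\item[Latent sequence $v$:] let $\theta$ be controllable, with controllability indices $\kappa_1,\dots,\kappa_m\ge0$ summing to $n$. The Brunovsk\'y form \cite{Bru} gives a fixed linear bijection between $(x_t,u_t)$ and $(v^k_t,\dots,v^k_{t+\kappa_k})_{k=1}^m$, under which solutions of \eqref{eq:ss} correspond to arbitrary scalar sequences $v^1,\dots,v^m$. Thus $(x_1,u)$ corresponds to a point of $V=\{(v^k_t):1\le t\le T+\kappa_k\}$. Also $w_t=\sum_lM_lv_{t+l}$, where column $k$ of $M(z)=\sum_lM_lz^l$ has degree at most $\kappa_k$.
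\end{description}
All exceptional sets below are semialgebraic, hence measurable, so Fubini's theorem applies to them.

\begin{lemma}\label{lem:rank}
(a) For every $\theta$, the codimension of $\Bh_\theta|_\Omega$ in $\R^\Omega$ is at least $e(\Omega)$.
(b) For almost every $\theta$, it equals $e(\Omega)$ and $\dim\cX_t=d_t$ for all $t$.
\end{lemma}

\begin{proof}
We use total positivity \cite{GK}. Call a subspace \emph{one-signed} if no two maximal minors of a basis matrix have opposite signs; this includes the zero subspace. Given a nonzero one-signed subspace, choose a basis matrix whose last nonzero row is $(0,\dots,0,1)$. Expansion along that row shows that the other columns span a one-signed subspace. Hence a one-signed subspace contains one-signed subspaces of all smaller dimensions, and it remains one-signed when intersected with the set on which some final coordinates vanish.

Suppose first that all minors of $S=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ are positive. Such matrices form an open set, which contains the Cauchy matrix $[1/(r+s)]$. We show by induction that $\cX_t$ is one-signed of dimension $d_t$, starting from $\cX_1=\R^n$.

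Let $\mathcal U_t$ be the coordinate subspace of the inputs lost at time $t$. Then $\cX_t\times\mathcal U_t$ has a block-diagonal basis and is one-signed of dimension $k=d_t+\mu_t$. Let $W\subseteq\R^{n+p_t}$ be its image under $S$ with the rows of lost outputs deleted. If $k\le n+p_t$, the Cauchy--Binet formula shows that all $k\times k$ minors of the image of a basis are nonzero and of one sign. If $k>n+p_t$, the same argument applied to a one-signed subspace of dimension $n+p_t$ gives $W=\R^{n+p_t}$. In both cases $W$ is one-signed of dimension $\min(k,n+p_t)$, and its projection on the last $p_t$ coordinates has rank $\min(k,p_t)=p_t-e_t$. The kernel of this projection is $\cX_{t+1}\times\{0\}$. So $\cX_{t+1}$ is one-signed of dimension $d_{t+1}$.

On $\ker\Lambda_t$, the pair $(x_t,u_t)$ ranges over $\cX_t\times\R^m$. Therefore
\[
\rank\Lambda_{t+1}-\rank\Lambda_t=(m-\mu_t)+(p_t-e_t),
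\]
and $\dim\Bh_\theta|_\Omega=\rank\Lambda_{T+1}=|\Omega|-e(\Omega)$.

Finally, for any $\theta$, $\dim\cX_t$ is the increase in rank when the map to $x_t$ is appended to $\Lambda_t$. These matrices are polynomial in $\theta$, and we have found their ranks on an open set. Those ranks are therefore maximal and are attained almost everywhere.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\tau_1<\dots<\tau_k$ and $\beta_1<\dots<\beta_k$ be positive integers. Let $F_{r,t}$, for $1\le t\le\tau_r$, be square matrices of a common size, with each $F_{r,\tau_r}$ invertible. Then the matrix with blocks
\[
\sum_{t\le\tau_r}F_{r,t}\,\omega_{mt+\beta_s},\qquad r,s=1,\dots,k,
\]
has a determinant that is a nonzero polynomial in the scalar variables $\omega_1,\omega_2,\dots$.
\end{lemma}

\begin{proof}
Put $\omega_l=\lambda^{l^2}$. Block $(r,s)$ then has degree $(m\tau_r+\beta_s)^2$ in $\lambda$ and leading coefficient $F_{r,\tau_r}$. A term of the Leibniz expansion has degree at most a constant plus $2m\sum\tau_r\beta_s$, summed over its matched rows and columns. By the rearrangement inequality, this sum is largest exactly when the term lies within the diagonal blocks. The coefficient of the corresponding power of $\lambda$ is $\prod_r\det F_{r,\tau_r}\ne0$.
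\end{proof}

The next lemma shows that $N_L$ checkpoints determine the system to first order. Dots denote derivatives at $\zeta$ in an arbitrary direction $(\dot\theta,\dot x_1,\dot u)$.

\begin{lemma}\label{lem:tan}
Let $c(\Omega)\ge N_L$. Almost every $\zeta$ has the following property. If the logged entries of $\dot w$ vanish up to and including the $N_L$th checkpoint, then $\dot w\in\Bh_\theta$ and all Markov parameters have derivative zero.
\end{lemma}

\begin{proof}
Fix a controllable $\theta$ that satisfies Lemma~\ref{lem:rank}(b) and for which the first $n$ rows of $\operatorname{col}(C,CA,\dots)$ are independent. Almost every $\theta$ qualifies. Let $\nu_i\le L$ of these rows belong to output $i$.

Order the scalar outputs by time and then by channel. From any starting time, the first $n$ of them and the inputs determine the starting state, and hence the next $p$ scalar outputs. This gives equations
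\begin{equation}\label{eq:res}
\varepsilon^i_t(\theta,w)=0,\qquad t>\nu_i,\quad i=1,\dots,p.
\end{equation}
Here $\varepsilon^i_t$ is $y^i_t$ minus a linear function of the inputs and preceding scalar outputs at times $t-\nu_i,\dots,t$. Its coefficients are independent of $t$ and rational in $\theta$. The equations with $t\le\tau$ define the behavior on $\{1,\dots,\tau\}$, because they leave the inputs and the first $n$ scalar outputs free and determine the rest.

Let $\tau_r$ be the $r$th checkpoint. Since $\cX_{\tau_r}=0$, on $\Bh_\theta$ the output $y_{\tau_r}$ is a linear function of $u_{\tau_r}$ and the earlier logged entries. The difference between $y_{\tau_r}$ and this function vanishes on the behavior, so it can be written as
\begin{equation}\label{eq:F}
\sum_{t\le\tau_r}F_{r,t}\,\varepsilon_t(\theta,w),
\end{equation}
where $F_{r,t}$ is $p\times p$ and its column $i$ is zero for $t\le\nu_i$. Only the last term contains $y_{\tau_r}$, whose coefficient is the identity. Thus $F_{r,\tau_r}$ is invertible.

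The samples $w_{t-L},\dots,w_t$ are a fixed linear function of
\[
\xi_t=\bigl(v^k_{t-L+l}:\ 1\le k\le m,\ 0\le l\le L+\kappa_k\bigr)\in\R^{N_L},
\]
where entries of $v$ at nonpositive times are auxiliary free variables. Differentiating \eqref{eq:res} gives
\[
\varepsilon^i_t(\theta,\dot w)=-\dot\varepsilon^i_t(w)=(\Delta\xi_t)^i,\qquad t>\nu_i .
\]
Here $\dot\varepsilon$ has the differentiated coefficients, and the $p\times N_L$ matrix $\Delta$ depends only on $\theta$ and $\dot\theta$. Expression \eqref{eq:F} involves only entries logged up to $\tau_r$, so the hypothesis gives
\[
\sum_{t\le\tau_r}F_{r,t}\Delta\xi_t=0,\qquad r=1,\dots,N_L .
\]
Rename $v^k_t$ as $\omega_{m(t+L)+k}$. The entries of $\xi_t$ become $\omega_{mt+\beta}$ for the $N_L$ distinct offsets $\beta=ml+k$. The displayed system for the columns of $\Delta$ then has the matrix of Lemma~\ref{lem:det}. For almost every $v\in V$, some choice of the auxiliary variables makes it nonsingular, and so $\Delta=0$.

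It follows that $\dot w$ satisfies \eqref{eq:res}, and that $\dot\varepsilon$ annihilates every trajectory of $\theta$. Now differentiate \eqref{eq:res} along an impulse response preceded by $L$ zero samples. The derivative of that response satisfies \eqref{eq:res} with zero input and zero initial samples, so it vanishes.
\end{proof}

Part (a) of the following standard lemma is the mechanism used in \cite{Connelly}.

\begin{lemma}\label{lem:alg}
Let $\Phi$ be a real polynomial map and $\chi$ a polynomial on its domain. For almost every $\zeta$:
\begin{enumerate}
\item[(a)] $\Phi(\zeta')=\Phi(\zeta)$ implies $\im d\Phi(\zeta')\subseteq\im d\Phi(\zeta)$;
\item[(b)] if $d\chi$ vanishes on $\ker d\Phi$ almost everywhere, $\chi$ takes finitely many values on $\Phi^{-1}(\Phi(\zeta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Real polynomials are algebraically independent exactly when their differentials are generically independent. Let $k$ be the generic rank of $d\Phi$, and number the components so that $\Phi_1,\dots,\Phi_k$ are independent. For each $l>k$ choose a nonzero relation $P_l(\Phi_1,\dots,\Phi_k,\Phi_l)=0$ of least degree in its last argument. By minimality, the derivative of $P_l$ in that argument is nonzero at $\Phi(\zeta)$ for almost every $\zeta$. The common kernel of the $dP_l$ at $\Phi(\zeta)$ then has dimension $k$. It contains $\im d\Phi(\zeta')$ for every $\zeta'$ in the fiber, and it equals $\im d\Phi(\zeta)$ when $d\Phi(\zeta)$ has rank $k$. This proves (a).

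In (b), $\chi$ satisfies a polynomial equation whose coefficients are polynomials in $\Phi_1,\dots,\Phi_k$. These coefficients are constant on each fiber, and the leading one is nonzero for almost every $\zeta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:gen}}

Take $\zeta$ with $\theta$ minimal and $d\Phi(\zeta)$ of maximal rank, outside the null sets of Lemmas~\ref{lem:rank}, \ref{lem:tan} and \ref{lem:alg}.

(a) Let $\tau$ be checkpoint number $N_L+1$. Suppose that $\dot u_\tau=0$ and that the logged entries of $\dot w$ before $\tau$ vanish. By Lemma~\ref{lem:tan}, $\dot w$ is a trajectory of $\theta$. Its state at time $\tau$ lies in $\cX_\tau=0$, so $\dot y_\tau=0$. Hence a linear relation
\begin{equation}\label{eq:pred}
y_\tau=E_0u_\tau+\sum_{l=1}^{\tau-1}E_lw_{\tau-l},
\end{equation}
involving only logged entries, holds on all of $\im d\Phi(\zeta)$.

If $\theta'$ fits the archive, Lemma~\ref{lem:alg}(a) gives $\Bh_{\theta'}|_\Omega\subseteq\im d\Phi(\zeta)$. So \eqref{eq:pred} holds on every length-$\tau$ window of every trajectory of $\theta'$, as it does for $\theta$. Applied to an impulse response preceded by zeros, it determines that response recursively. The two systems therefore have the same transfer function. Both have order $n$ and $\theta$ is minimal, so they are similar. Finally, the states of two trajectories of $\theta$ with the same archive differ by an element of $\cX_t$, which is zero when $d_t=0$.

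(b) By Lemma~\ref{lem:tan}, Lemma~\ref{lem:alg}(b) applies to each entry of $D,CB,\dots,CA^{2n-1}B$. These matrices determine the transfer function of a system of order $n$.

(c) Near $\zeta$, the fiber of $\Phi$ is a manifold with tangent space $\ker d\Phi(\zeta)$. A direction $\dot\theta$ extends to a vector of this kernel exactly when $(\partial_\theta\Phi)\dot\theta\in\Bh_\theta|_\Omega$. This imposes at most $e(\Omega)$ conditions. So the fitting minimal systems contain a manifold of dimension at least $(n+p)(n+m)-e(\Omega)>n^2$. A similarity class is a smooth image of $GL_n(\R)$, which has dimension $n^2$, and countably many classes cannot cover that manifold.\qed

\subsection*{Single-output patterns}

Let $p=1$, so that $e(\Omega)=c(\Omega)$. For a polynomial row $g(z)=\sum_lg_lz^l$, put $\langle g,w\rangle=\sum_lg_lw_{l+1}$, and define $\langle g,v\rangle$ in the same way. Let $\eta=(a,b)\in\R^N$ consist of a monic polynomial $a$ of degree $n$ and a row $b$ of $m$ polynomials of degree at most $n$. With $R_\eta=[\,-b\ \ a\,]$, the equations
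\begin{equation}\label{eq:arx}
\langle z^sR_\eta,w\rangle=0,\qquad 0\le s<T-n,
\end{equation}
define the behavior of the order-$n$ observer form of $\eta$. By the Cayley--Hamilton theorem, any system of order $n$ with transfer function $G$ satisfies \eqref{eq:arx} with $a=\det(zI-A)$ and $b=aG$. Define
\[
K_\eta=\{f\in\R[z]:\ \deg f<T-n,\ \ \langle fR_\eta,\cdot\,\rangle\text{ involves only logged entries}\}.
\]
The rows $fR_\eta$ with $f\in K_\eta$ are precisely the annihilators of the projected behavior. Hence $\eta$ fits an archive $\bar w$ if and only if $\langle fR_\eta,\bar w\rangle=0$ for all $f\in K_\eta$. Lemma~\ref{lem:rank}(a) gives $\dim K_\eta\ge c(\Omega)$ for every $\eta$.

The remaining lemma settles the borderline case, in which there are as many equations as parameters.

\begin{lemma}\label{lem:fold}
Let $p=1$ and $c(\Omega)=N>j(\Omega)$. Then there is a nonempty open set of archives in $\R^\Omega$, each of which is fitted by two non-similar minimal systems of order $n$.
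\end{lemma}

\begin{proof}
We find an archive at which the fitting equations have a double root that splits into two real roots.

\emph{Step 1: the fitting equations.} Choose a minimal $\theta$ that satisfies Lemma~\ref{lem:rank}(b) and whose row $R=R_\eta$ has no zero coefficient. Then $K=K_\eta$ has dimension $N$, and $RM=0$. Let $\cP$ be the $N$-dimensional space of polynomial rows whose $k$th entry has degree at most $n+\kappa_k$. The affine map $\eta'\mapsto H=R_{\eta'}M$ is a bijection from $\R^N$ to $\cP$. Indeed, if $H=0$ then $R_{\eta'}$ annihilates the length-$(n+1)$ behavior of $\theta$. It is then a multiple of $R$, and it equals $R$ because both are monic.

We use $H$ as a coordinate for $\eta'$. Near $H=0$, the system $\eta'$ is minimal, and $\dim K_{\eta'}=N$ by semicontinuity. So there are isomorphisms $f\mapsto f(H)$ from $K$ to $K_{\eta'}$, smooth in $H$, with $f(0)=f$. Let $\dot f_H$ be the derivative of $f(\cdot)$ at $0$ in direction $H$. If $\bar w$ is the archive produced by $\theta$ and $v\in V$, the left sides of the fitting equations are
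\begin{equation}\label{eq:exp}
\langle f(H)R_{\eta'},\bar w\rangle=\langle f(H)H,v\rangle
=\langle fH,v\rangle+\langle\dot f_HH,v\rangle+O(|H|^3),\qquad f\in K.
\end{equation}
Let $J_v$ be the bilinear form $\langle fH,v\rangle$ on $K\times\cP$. We seek real $f\ne0$, $H\ne0$ and $v$ with
\begin{equation}\label{eq:three}
v\perp KH+f\cP,\qquad Q:=\langle\dot f_HH,v\rangle\ne0,\qquad \rank J_v=N-1 .
\end{equation}

Complexify $K$, $\cP$ and $V$. Let $\mathcal G$ be the nonempty Zariski open set of pairs $(f,H)$ such that $f\ne0$, the first entry of $H$ has full degree, and $f$ and the entries of $H$ have no common root. On $\mathcal G$,
\begin{equation}\label{eq:cop}
gH=fH',\quad g\in\mathbb C[z],\ H'\in\cP\qquad\Longrightarrow\qquad g\in\mathbb Cf .
\end{equation}
This is because the reduced denominator of $g/f$ divides $f$ and all entries of $H$. So $g/f$ is a polynomial, and the degree bound on $H'$ makes it constant. In particular, $\dim(KH+f\cP)=2N-1$ on $\mathcal G$.

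The triples with $(f,H)\in\mathcal G$ that satisfy the first condition in \eqref{eq:three} therefore form a vector bundle $\mathcal E$ over $\mathcal G$, defined over $\R$. It is irreducible and its real points are Zariski dense. The other two conditions are Zariski open on $\mathcal E$. It suffices to satisfy each of them separately at a complex point of $\mathcal E$.

\emph{Step 2: a point with $Q\ne0$.} Suppose that $\dot f_H\in K$ for all $f$ and $H$. The row $f(H)R_{\eta'}$ involves only logged entries, and so does its derivative $\dot f_HR+f\dot R$. Then so does $f\dot R$, for every variation $\dot R$. These variations and $R$ span all rows of degree at most $n$. Hence every monomial $z^s$ occurring in a member of $K$ marks a complete window $\{s+1,\dots,s+n+1\}$. This gives $j(\Omega)\ge N$, a contradiction.

The bilinear map $(f,H)\mapsto\dot f_H\bmod K$ is thus nonzero, and it is nonzero at some point of $\mathcal G$. At that point \eqref{eq:cop} gives $\dot f_HH\notin KH+f\cP$. Some $v$ orthogonal to $KH+f\cP$ then has $Q\ne0$.

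\emph{Step 3: a point with $\rank J_v=N-1$.} Let $\mathcal D=\{v:\rank J_v=N-1\}$. In a basis of $K$ with increasing degrees and the suitably ordered monomial basis of $\cP$, the form $J_v$ has a matrix as in Lemma~\ref{lem:det}. Its determinant and its leading minor of size $N-1$ are nonzero polynomials. Its last diagonal entry contains a variable that occurs in no other entry. Solving $\det J_v=0$ for that variable shows that $\mathcal D$ is nonempty.

For $v\in\mathcal D$, let $f_v$ and $H_v$ span the left and right kernels of $J_v$. We must show that $(f_v,H_v)\in\mathcal G$ for some $v$. Since $\dim KH=N$ for every $H\ne0$, the pairs $([H],v)$ with $v\perp KH$ form a vector bundle over the projective space of $\cP$. The set $\mathcal D$ is identified with a nonempty open subset of this bundle. So $\mathcal D$ is irreducible of dimension $\dim V-1$, and $H_v$ can be placed in any prescribed nonempty Zariski open set. If $m\ge2$, choose $H_v$ with a first entry of full degree and with coprime entries. Then $(f_v,H_v)\in\mathcal G$.

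Now let $m=1$, so that $\cP$ consists of the polynomials of degree at most $2n=N-1$. Suppose that no pair $(f_v,H_v)$ lies in $\mathcal G$. The set
\[
\Bigl\{(\alpha,v)\in\mathbb C^{2n}\times\mathcal D:\ v\perp K\textstyle\prod_r(z-\alpha_r)\Bigr\}
\]
is a nonempty open subset of a vector bundle over $\mathbb C^{2n}$, so it is irreducible. By supposition it is covered by the closed sets $\{f_v(\alpha_r)=0\}$. One of these is the whole set, and by symmetry in $\alpha$ each of them is. Thus $H_v$ divides $f_v$ on the dense open part of $\mathcal D$ where $H_v$ has $2n$ distinct roots.

A nonzero polynomial has finitely many divisors up to scale. On that part of $\mathcal D$, the pairs $([f_v],[H_v])$ therefore form a set of dimension at most $N-1$. Some pair $([f],[H])$ then has a fiber of dimension at least $\dim V-N$. This fiber is orthogonal to $KH+f\cP$, and both summands have dimension $N$. Hence $KH=f\cP$, that is, $K=\phi\cP$ for the polynomial $\phi=f/H$.

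Let $z^l$ be the lowest monomial of $\phi$. For $0\le s\le2n$, the row $z^s\phi R$ has a nonzero coefficient of $z^{l+s}$ in both channels. So both channels are logged at times $l+1,\dots,l+2n+1$, and $z^l\in K$. Then $\phi$ divides $z^l$, and $K$ is spanned by $N$ monomials. Each of them marks a complete window, since $R$ has no zero coefficient. This again contradicts $j(\Omega)<N$.

\emph{Step 4: two solutions.} Take a real solution $(f,H,v)$ of \eqref{eq:three}, and let $\bar w_0$ be its archive. The $N-1$ fitting equations belonging to a complement of $f$ in $K$ have a Jacobian of rank $N-1$ with kernel $\R H$. By the implicit function theorem, for $\bar w$ near $\bar w_0$ their small solutions form a curve $H(s,\bar w)$, injective in $s$, with $H(s,\bar w_0)=sH+O(s^2)$.

Let $\psi(s,\bar w)=0$ be the remaining equation, belonging to $f$, restricted to this curve. Since $v\perp f\cP$, \eqref{eq:exp} gives $\psi(s,\bar w_0)=Qs^2+O(s^3)$. For the same reason, the derivative of $\psi$ in $\bar w$ at $(0,\bar w_0)$ is $\langle fR,\cdot\,\rangle\ne0$. Fix a small $\epsilon>0$. On a nonempty open set of archives near $\bar w_0$, the values $\psi(\pm\epsilon,\bar w)$ have the sign of $Q$ and $\psi(0,\bar w)$ has the opposite sign. Each such archive is fitted by two distinct values of $\eta'$. Both are minimal, and they are not similar because $\eta'$ is invariant under similarity.
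\end{proof}

\subsection*{Proof of Theorem~\ref{th:all}}

\emph{Sufficiency.} Assume (ii) and fix $\theta$ and $x_1$. It is enough to show, for each output $i$, that for almost every $u$ the entries in $\Omega_i$ determine row $i$ of the transfer function. Call this row $G$, and write $c=c(\Omega_i)\ge N$.

A competitor with a different row satisfies \eqref{eq:arx} for some $\eta=(a,b)$ with
\[
h=aG-b=\sum_{l\le\delta}h_lz^l,\qquad h_\delta\ne0 ,
\]
expanded at infinity. Here $-n\le\delta\le n$, because $G$ is proper and $\det(zI-A)\,h$ is a nonzero polynomial row. On the true trajectory,
\[
\langle z^sR_\eta,w\rangle=\text{(a term independent of $u$)}+\sum_{-s\le l\le\delta}h_l\,u_{s+l+1}.
\]
If $\deg f+\delta\ge0$, the last input appearing in the affine equation $\langle fR_\eta,w\rangle=0$ is therefore $u_{\deg f+\delta+1}$. Choose a basis of $K_\eta$ with distinct degrees. All but at most $(-\delta)_+$ of its members give equations with independent linear parts. So the inputs for which $\eta$ fits lie in an affine subspace of $\R^{mT}$ of codimension at least $c-(-\delta)_+$.

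We now count dimensions of semialgebraic sets \cite{BCR}. If $\delta<0$, then $b$ is the polynomial part of $aG$, so these $\eta$ form a set of dimension at most $n$. The fitting pairs $(\eta,u)$ with $\delta<0$ have dimension at most $mT-c+2n$. This is less than $mT$ because $c\ge N\ge2n+1$. The fitting pairs with $\delta\ge0$ have dimension at most $mT-c+N$. If $c\ge N+1$, both sets project to null sets of inputs.

If instead $j(\Omega_i)\ge N$, repeat the count with $K_\eta$ replaced by the span of $N$ monomials that mark complete windows. The pairs with $\delta<0$ again project to a null set, and those with $\delta\ge0$ have dimension at most $mT$. The equations are now affine in $\eta$, and they hold for $\eta_0=(\det(zI-A),\det(zI-A)G)$. If they hold for $\eta$, they hold for every $\eta_0+\lambda(\eta-\eta_0)$, and for $\lambda\ne0$ this point has the same $\delta$. Every nonempty fiber over $u$ thus has dimension at least one. The projection has dimension at most $mT-1$ and is null. This proves (i), and (iii) follows by Fubini's theorem.

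\emph{Necessity.} Let $p=1$ and suppose that \eqref{eq:star} fails. Then either $c(\Omega)<N=n(m+1)+m$, and Theorem~\ref{th:gen}(c) applies, or $c(\Omega)=N>j(\Omega)$. In the latter case, the preimage under $\Phi$ of the open set of Lemma~\ref{lem:fold} is nonempty and open. Either way, identification fails on a set of triples $(\theta,x_1,u)$ of positive measure, so (iii) is false. By Fubini's theorem it fails for some minimal $\theta$, some $x_1$ and a set of inputs of positive measure, so (i) is false.

If $p>1$ and \eqref{eq:star} fails for output $i$, apply this argument to $\Omega_i$ and let all other outputs of the true and competing systems be zero. Both systems remain minimal, and (i) is false.\qed

\begin{remark}[The cost of an outage]
Suppose that $S$ whole samples are logged, in records separated by gaps of $g_1,g_2,\dots$ samples. The integer $\lceil d_t/p\rceil$ starts at $L$ and falls by one at each logged sample that is not a checkpoint. Over a gap of $g$ samples it rises by at most $\lceil\min(n,mg)/p\rceil$. Hence
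\[
c(\Omega)\ge S-L-\sum_r\left\lceil\frac{\min(n,mg_r)}{p}\right\rceil .
\]
Breaking a long record costs $L$ complete windows, however short the gap. For a single-input, single-output system, a gap of one sample costs at most one checkpoint, whatever the order.
\end{remark}

\begin{remark}[Unrelated records]
If samples are lost whole and every gap has $mg\ge n$, then $d_t=n$ at the start of each record and $c(\Omega_i)=j(\Omega_i)$. Condition \eqref{eq:star} reduces to the column count of \cite{HB} with $\ell=n+1$.
\end{remark}

\begin{remark}[Exceptional inputs]
Some inputs must be excluded, since the zero trajectory identifies nothing. Statement (i) of Theorem~\ref{th:all} gives identification with probability one whenever the input sequence has a joint density. Unlike \eqref{eq:HB}, it does not certify an individual archive. Proposition~\ref{pr:rank} below does so when the holes repeat.
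\end{remark}

\section{Periodically interrupted archives}\label{sec:per}

Consider $q$ records of $\ell$ whole samples, separated by gaps of $g\ge1$ samples, and put $\rho=\min(n,mg)$. The next result shows that $\rho$ takes the place of the order in the requirement on record length.

\begin{corollary}\label{cor:per}
\begin{enumerate}
\item[(a)] Statement (i) of Theorem~\ref{th:all} holds if and only if $\ell>\rho$ and
\[
q(\ell-\rho)\ge N+1+n-\rho\qquad\text{or}\qquad q(\ell-n)\ge N .
\]
\item[(b)] If $p(\ell-1)\ge\rho$ and $q\ge N_L+L+1$, the archive identifies $\theta$ for almost every $(\theta,x_1,u)$. If $p\ell\le\rho$, identification fails for almost every $(\theta,x_1,u)$, whatever $q$ is.
\end{enumerate}
\end{corollary}

\begin{proof}
Every record starts with $d_t\ge\rho$. So $p\ell\le\rho$ gives $e(\Omega)=0$, and $\ell\le\rho$ gives $c(\Omega_i)=0$. This proves the negative statements for short records.

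Let $p(\ell-1)\ge\rho$. If one record starts with the value $d$, the next starts with at most $\max(\rho,d-p)$. Every record after the $L$th therefore starts with $d_t=\rho$ and ends at a checkpoint. Theorem~\ref{th:gen}(a) completes (b).

For (a), run \eqref{eq:rec} on $\Omega_i$ with $\ell>\rho$. Each gap raises $d_t$ by exactly $\rho$, and each logged sample either lowers $d_t$ by one or is a checkpoint. From the first checkpoint on, every record leaves $d_t=0$ at its end. Hence $c(\Omega_i)=(q\ell-n-(q-1)\rho)_+$, while $j(\Omega_i)=q(\ell-n)_+$. Now apply Theorem~\ref{th:all}.
\end{proof}

For example, take $m=p=1$, $n\ge2$, $\ell=2$ and $g=1$. These two-sample records identify all minimal systems of order $n$, in the sense of Theorem~\ref{th:all}(i), exactly when $q\ge3n+1$.

With more records the system can be computed by linear algebra. Take windows of length $\lambda$ that have the same holes and a complete last sample. Let the columns of $\mathbb Y^+$ be their last outputs, and let the columns of $\mathbb W$ be their other logged entries. Part (a) below is a version of the submatrix idea of \cite{Mar,AMLM}. Part (b) shows that it works for the short records of Corollary~\ref{cor:per}(b).

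\begin{proposition}\label{pr:rank}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, if $\rank\mathbb W=m\lambda+n$, the archive identifies $\theta$ and determines the initial state and lost entries of each window. The matrix $E=\mathbb Y^+\mathbb W^\dagger$ gives a recursion of the form \eqref{eq:pred} for the impulse response.
\item[(b)] Let $mg<n$ and $p(\ell-1)\ge mg$, and let each window span $L+1$ consecutive records. If there are at least $m\lambda+n$ such windows, the rank condition holds for almost every $(\theta,x_1,u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Any fitting system gives factorizations $\mathbb W=\Lambda\Xi$ and $\mathbb Y^+=\Lambda^+\Xi$, where $\Xi$ has $m\lambda+n$ rows and lists the initial states and inputs of the windows. The rank condition makes $\Lambda$ injective and $\Xi$ surjective. Hence $E\mathbb W=\mathbb Y^+$ and $E\Lambda=\Lambda^+$, so every fitting system obeys the same recursion. Similarity follows as after \eqref{eq:pred}, and then $\Xi=\Lambda^\dagger\mathbb W$.

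(b) Run \eqref{eq:rec} on one window with its last outputs removed. By the proof of Corollary~\ref{cor:per}, the cap at $n$ never reduces $d_t$, and the final value is zero. Thus $\sum_t(p_t-e_t)=n+\sum_t\mu_t$, and Lemma~\ref{lem:rank} gives $\rank\Lambda=m\lambda+n$ for almost every $\theta$. In latent coordinates, any $m\lambda+n$ columns of $\Xi$ form the transpose of a matrix as in Lemma~\ref{lem:det}. So $\Xi$ is surjective for almost every $(x_1,u)$.
\end{proof}

\section{Conclusion}

When records carry time stamps, none of them has to be longer than the system lag. For exact data and known order, condition \eqref{eq:star} decides whether a pattern identifies every minimal system for almost every input, and it is checked by one pass through the pattern for each output. For almost every multi-output system, initial state and input, the smaller joint count $N_L+1$ suffices.

Three questions are left open. For $p>1$, parts (b) and (c) of Theorem~\ref{th:gen} do not meet for all patterns, and uniqueness at $c(\Omega)=N_L$ is not decided. We have no efficient algorithm that attains the minimal count on an irregular pattern. We have also not studied noise, which may be strongly amplified when a state is carried across many gaps.

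\end{document}
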